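# Minimax bounds for switching between optimum *s*-gradient algorithms in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** In $\mathbb R^d$ the optimum $d$-gradient algorithm minimizes a positive-definite quadratic function in one iteration. We ask what can be guaranteed, in exact arithmetic, by switching among the optimum $s$-gradient algorithms with $s<d$, when the switching sequence may be chosen with full knowledge of the problem. For $d=3$ and $d=4$, the worst-case number of iterations needed to halve the function has exact order $\sqrt\varrho$ in the condition number $\varrho$. For $d=3$ and fixed $\varrho$, the best global rate that can be guaranteed over $n$ iterations is $n^{-2+o(1)}$. When $d$ is a fixed power of two, we construct spectra on which one measure is nearly invariant for all $s<d$ at once, so that every switching sequence needs at least a multiple of $\varrho^{1/(2\log_2d-1)}$ iterations. An explicit switching algorithm shows that this exponent is optimal up to a factor $O(\log\log d)$.

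## 1 Introduction

The optimum $s$-gradient algorithm is the conjugate gradient method restarted every $s$ steps. For fixed $s$, its asymptotic behavior was studied by Akaike (1959), Forsythe (1968), Zhuk and Bondarenko (1984) and Zhuk (1995). Colbrook *et al.* (2026) have settled Forsythe's conjecture on its limiting directions. Changing $s$ along the run is a known way to speed up restarted methods, see for instance Baker *et al.* (2009).

Pronzato, Wynn and Zhigljavsky (2009), cited below as PWZ, prove that switching between $s=1$ and $s=2$ gives superlinear convergence in $\mathbb R^3$. Their Theorem 10 bounds the global rate over $n$ iterations by $n^{-1/2+o(1)}$. They point out that the two algorithms share no invariant spectral measure, and they leave open the worst-case analysis of several consecutive iterations.

The usual lower bounds do not say how far such results can be improved. The bound of order $\sqrt\varrho$ of Nemirovski and Yudin (1983) needs a dimension at least comparable to the number of iterations, since it also covers unrestarted conjugate gradients. The bounds of Arjevani and Shamir (2016) hold in fixed dimension, but concern methods whose coefficients do not adapt to the function. Here the dimension is fixed, the coefficients come from exact minimization, and each $s$ may be chosen with knowledge of the matrix and the starting point.

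We first treat $d=3$ and $d=4$, where order $\sqrt\varrho$ iterations with $s<d$ are necessary in the worst case and always sufficient. In $\mathbb R^3$ we replace the exponent $-1/2$ of PWZ by $-2$, which is best possible among bounds that are uniform over problems with a given $\varrho$.

Next we show that no bound $S$ on $s$ is large enough to remove the polynomial dependence on $\varrho$. There are problems of dimension at most $2S$, hence solved by $2S$ conjugate gradient steps, on which every switching sequence with $s\le S$ needs at least a multiple of $\varrho^{1/(2\log_2S+1)}$ iterations.

Finally, when all $s<d$ are allowed, one prescribed sequence always succeeds in $O(\varrho^{C\log\log d/\log d})$ iterations, with $C$ absolute. The logarithm in the lower bound is therefore unavoidable in these dimensions. All multiplicative constants may depend on the dimension, and the hard problems depend on $\varrho$ and on the number of iterations allowed.

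Sect. 2 reduces the question to the growth of one explicit function of the spectral measure. Sect. 3 deals with $\mathbb R^3$ and $\mathbb R^4$. The general lower bound is in Sect. 4 and the general upper bound in Sect. 5. Sect. 6 lists what remains open.

## 2 Switching algorithms for the minimization of a quadratic function

### 2.1 Minimax rates of convergence

Let $f(x)=\frac12(Ax,x)$, where $A$ is a $d\times d$ symmetric positive-definite matrix, $d\ge3$, with extreme eigenvalues $m<M$. Write $\varrho=M/m$, $g=Ax$ and
$$p=d-1 .$$
An *$s$-step* replaces $x$ by the minimizer of $f$ on $x+\operatorname{span}\{g,Ag,\dots,A^{s-1}g\}$. A *switching sequence* is a sequence $s_0,s_1,\dots$ in $\{1,\dots,p\}$, and $x_{k+1}$ is obtained from $x_k$ by an $s_k$-step. The rate of that step is $r_k=f(x_{k+1})/f(x_k)$. Define
$$
\mathcal R_n(d,\varrho)=\sup_{A,\ x_0\ne0}\ \min_{s_0,\dots,s_{n-1}}\left[\frac{f(x_n)}{f(x_0)}\right]^{1/n},
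\qquad
\mathcal N(d,\varrho)=\min\{n:\ \mathcal R_n(d,\varrho)^n\le\tfrac12\},
$$
where $A$ ranges over the matrices with condition number $\varrho$.

The minimum is taken after the problem is known, so lower bounds apply to all prescribed, adaptive and random switching rules. Counting gradient evaluations instead of steps changes $\mathcal N$ by a factor at most $p$.

For two consecutive steps with the same $s$ and nonzero gradients, we have
$$
(A^{-1}g_{k+2},g_k)=(A^{-1}g_{k+1},g_{k+1}),\qquad r_k\le r_{k+1}, \tag{1}
$$
see PWZ, (1.18) and Theorem 4. For $s=1$ we also use two further facts from their Theorems 4 and 6: $r_k\le[(\varrho-1)/(\varrho+1)]^2$, and the variance of the spectral measure of the normalized gradient is non-decreasing.

### 2.2 Updating rules

Call the current state *regular* if $A$ has $d$ distinct eigenvalues and $g$ has no zero component in an eigenbasis. From any other state a $p$-step reaches the minimum.

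In the regular case, write the eigenvalues as $(M-m)(\xi_i+y)$, where
$$0=\xi_0<\xi_1<\dots<\xi_p=1,\qquad y=1/(\varrho-1).$$
We describe the state by the masses $u_i=[g]_i^2/[g]_0^2$ at the points $\xi_i$, so that $u_0=1$.

Let $Q_{s,u}$ be the orthogonal polynomial of degree $s$ for these masses, with $Q_{s,u}(0)=1$. Its zeros are simple, lie in $(0,1)$, and interlace for consecutive values of $s$. An $s$-step multiplies $[g]_i$ by $Q_{s,u}(\xi_i)/Q_{s,u}(-y)$. The new state $\Phi_su$ is thus given by
$$(\Phi_su)_i=Q_{s,u}(\xi_i)^2u_i,$$
and the reciprocal of the rate is
$$
E_s(u,y)=Q_{s,u}(-y)^2\,\frac{F(u,y)}{F(\Phi_su,y)},\qquad F(u,y)=1+\sum_{i=1}^p\frac{u_i\,y}{\xi_i+y}. \tag{2}
$$
The map $\Phi_s$ does not involve $y$. We may therefore follow one sequence of states and use (1) for all $y>0$ simultaneously. Since the search spaces are nested, $1\le E_1\le\dots\le E_p$.

Suppose that $u$ and $\tilde u=\Phi_su$ are regular, and put $G=Q_{s,u}Q_{s,\tilde u}$. Let $\pi_y$ be the probability measure with masses proportional to $u_i/(\xi_i+y)$. Then (1) and the definition of the rates give $E_s(\tilde u,y)\le E_s(u,y)$ and
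$$
\int G\,d\pi_y=\frac{G(-y)}{E_s(u,y)},\qquad
\int G^2\,d\pi_y=\frac{G(-y)^2}{E_s(u,y)E_s(\tilde u,y)}. \tag{3}
$$

### 2.3 The rate of the longest step

For a regular state define
$$
b_i=\prod_{j\ne0,i}\frac{\xi_j}{|\xi_j-\xi_i|}\quad(1\le i\le p),\qquad
\tau(u)=\sum_{i=1}^p\frac{u_i+2+b_i^2/u_i}{\xi_i}. \tag{4}
$$
Set $\tau=\infty$ for the other states.

The fact that $\Phi_p$ is an involution is due to Forsythe (1968). The masses $b_i^2/u_i$ are the dual weights of de Boor and Saff (1986), also used by Colbrook *et al.* (2026). We need the following quantitative form.

**Theorem 1.** *If $u$ is regular, then $(\Phi_pu)_i=b_i^2/u_i$ for $i\ge1$. Both $\tau$ and $E_p$ are invariant under $\Phi_p$, and*
$$
1+y\tau(u)\le E_p(u,y)\le\left(1+\frac{y\tau(u)}{2p}\right)^{2p}. \tag{5}
$$
*For each $s\le p$, the reciprocals of the zeros of $Q_{s,u}$ have sum at most $\tau(u)$.*

*Proof.* Put $Q=Q_{p,u}$ and $\omega(t)=\prod_{i=0}^p(t-\xi_i)$. The vector $(u_iQ(\xi_i))_i$ annihilates the polynomials of degree less than $p$, so it is proportional to $(1/\omega'(\xi_i))_i$. Comparing at $i=0$ gives
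$$u_iQ(\xi_i)=\omega'(0)/\omega'(\xi_i)=\pm b_i .$$
Hence $\tilde u=\Phi_pu$ has masses $b_i^2/u_i$. Multiplying this identity by the same one for $\tilde u$ shows that $G=QQ_{p,\tilde u}$ equals $1$ at every $\xi_i$. By (3), $E_p(u,y)=E_p(\tilde u,y)=G(-y)$.

The Lagrange polynomial of the node $\xi_i$ has derivative $-\omega'(0)/[\xi_i\omega'(\xi_i)]$ at $0$ when $i\ge1$, and $-\sum_{j\ge1}1/\xi_j$ when $i=0$. Therefore
$$-Q'(0)=\sum_{i\ge1}\frac{1+b_i^2/u_i}{\xi_i}.$$
Adding the same formula for $\tilde u$ shows that the $2p$ zeros of $G$ have reciprocal sum $\tau(u)$. Expanding the product $G(-y)$ gives the lower bound in (5), and the arithmetic–geometric mean inequality gives the upper bound. The last assertion follows from interlacing. ■

**Corollary 1.** *Suppose that $\tau\le K$ at every state reachable from $x_0$ in fewer than $n$ steps. Then every switching sequence satisfies*
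$$
\frac{f(x_n)}{f(x_0)}\ge\left(1+\frac{K}{2p(\varrho-1)}\right)^{-2pn}\ge\exp\left(-\frac{nK}{\varrho-1}\right).
$$

## 3 Switching algorithms in $\mathbb R^3$ and $\mathbb R^4$

### 3.1 A lower bound

**Theorem 2.** *Let $d\in\{3,4\}$ and $n\ge1$. There are a spectrum $(\xi_i)$ and an initial state such that $\tau\le100n$ at every state reachable in fewer than $n$ steps.*

*Proof.* Put $\delta=1/(16n)$.

For $d=3$, take $\xi=(0,\delta,1)$ and $u^0=(1,1,2)$. We first show that $\Phi_1\Phi_2=\Phi_1$ on regular states. If a $2$-step takes $g$ to $\tilde g$, then $\tilde g$ is orthogonal to $g$ and $Ag$. Consequently a $1$-step from either $g$ or $\tilde g$ gives a nonzero gradient orthogonal to both. In $\mathbb R^3$ these two gradients are parallel.

Since $\Phi_2$ is an involution that preserves $\tau$, it suffices to bound $\tau$ at the steepest-descent states $u^k=\Phi_1^ku^0$, $k<n$.

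Let $\mu_k$ and $q_k$ be the mean and variance of the probability measure proportional to $u^k$. We have
$$\mu_k(1-\mu_k)\ge q_k\ge q_0\ge(1-\delta/2)^2/4\ge3/16,$$
so $1/4\le\mu_k\le3/4$. It follows that
$$1\ge u_1^k=\prod_{j<k}(1-\delta/\mu_j)^2\ge1-8k\delta\ge1/2 .$$
The probability of the point $1$ lies between $\mu_k-\delta\ge3/16$ and $3/4$, which gives $1/3\le u_2^k\le6$. Also $b_1\le16/15$ and $b_2\le1/15$. Substitution in (4) yields $\tau\le85n+9$.

For $d=4$, take $\xi=(0,\delta,1-\delta,1)$ and consider states $(1,v,v,1)$, starting with $v=1$. Put $\alpha=(1-2\delta)^2$. We have $Q_{1,u}(t)=1-2t$. The polynomial $Q_{2,u}$ is symmetric about $1/2$ and orthogonal to constants, so $Q_{2,u}(\delta)=-1/v$. Moreover $b_1^2=b_2^2=1/\alpha$ and $b_3=1$. The three maps therefore preserve this family of states, and act by
$$\Phi_1:v\mapsto\alpha v,\qquad \Phi_2:v\mapsto1/v,\qquad\Phi_3:v\mapsto1/(\alpha v).$$
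After $k<n$ steps, $\alpha^k\le v\le\alpha^{-k}$. As $\alpha^n\ge3/4$, both $v$ and $1/(\alpha v)$ are at most $4/3$. Hence
$$\tau\le\tfrac{14}3\left(16n+\tfrac{16}{15}\right)+4\le100n.\qquad ■$$

### 3.2 A matching upper bound

The next proof combines the telescoping argument behind (1.43) of PWZ with the acceleration step of Forsythe and Motzkin (1951). For $d=3$, the sequence used is a cyclic shift of Algorithm B of PWZ with $m_1=m_2=1$.

**Theorem 3.** *For every $d\ge3$, $j$ repetitions of the block $(p,p,1)$ give*
$$f(x_{3j})\le\left(1+\frac{4j}{\varrho-1}\right)^{-2j}f(x_0).$$

*Proof.* We may assume that all $j$ blocks start from regular states. A pair of $p$-steps leaves the state unchanged, so these are the states of a pure steepest-descent trajectory $(\bar x_k)$. Denote its function values by $f_k$ and its rates by $\bar r_k$. Let $r'_k$ be the rate of a $2$-step from $\bar x_k$. By Theorem 1, block $k$ multiplies $f$ by at most $(r'_k)^2$.

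The line through $\bar x_k$ and $\bar x_{k+2}$ lies in the search plane of that $2$-step. By (1), the minimum of $f$ on this line is $(f_kf_{k+2}-f_{k+1}^2)/(f_k-2f_{k+1}+f_{k+2})$. Thus
$$
\frac{r'_k}{1-r'_k}\le\frac{\bar r_k(\bar r_{k+1}-\bar r_k)}{(1-\bar r_k)^2}\le\frac1{1-\bar r_{k+1}}-\frac1{1-\bar r_k}.
$$
The sum over $k<j$ is at most $(\varrho+1)^2/(4\varrho)-1\le(\varrho-1)/4$. The function $t\mapsto\log[t/(1+t)]$ is increasing and concave, so Jensen's inequality gives $\prod_{k<j}r'_k\le[1+4j/(\varrho-1)]^{-j}$. ■

Combining Corollary 1 with Theorems 2 and 3, and using $\lfloor n/3\rfloor\ge n/5$ for $n\ge3$, we obtain the following.

**Corollary 2.** *For $d\in\{3,4\}$, $n\ge3$ and $\varrho>1$,*
$$
\left(1+\frac{17n}{\varrho-1}\right)^{-6}\le\mathcal R_n(d,\varrho)\le\left(1+\frac{4n}{5(\varrho-1)}\right)^{-2/5},
\qquad
\frac{\sqrt{\varrho-1}}{13}\le\mathcal N(d,\varrho)\le3\left\lceil\sqrt{\frac{\varrho-1}8}\,\right\rceil .
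$$

This determines $-\log\mathcal R_n$ within absolute constant factors, jointly in $n$ and $\varrho$.

### 3.3 The exponent of superlinear convergence in $\mathbb R^3$

As above, let $q_k$ be the variance of the probability measure on the points $\xi_i$ along steepest descent. Algorithm A of PWZ makes $1$-steps up to the first index $k^*$ with $q_{k^*+1}-q_{k^*}<\epsilon$, and only $2$-steps from $x_{k^*}$ on. Their threshold $\epsilon$ has order $(\log n)/n$. A much smaller one can be afforded.

**Theorem 4.** *For each $\varrho>1$ there are $c,C>0$ such that, for all large $n$,*
$$c\,n^{-2}\le\mathcal R_n(3,\varrho)\le C\,n^{-2}(\log n)^5 .$$
*Algorithm A with $\epsilon=n^{-2}(\log n)^5$ achieves the upper bound.*

*Proof.* From a non-regular state Algorithm A terminates at once. We therefore consider $\Xi=\operatorname{diag}(0,\xi,1)$ with $0<\xi<1$, and put $\gamma=\xi(1-\xi)$.

Up to sign, the normalized steepest-descent gradients satisfy $\sqrt{q_k}\,z_{k+1}=(\Xi-\mu_k)z_k$. Complete $z_k,z_{k+1}$ to an orthonormal basis by a vector $e_k$, and put $\beta_k=(\Xi z_{k+1},e_k)$. With a suitable choice of the sign of $e_{k+1}$,
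$$
q_{k+1}=q_k+\beta_k^2,\quad
\sqrt{q_{k+1}}\,z_{k+2}=\sqrt{q_k}\,z_k+\beta_ke_k,\quad
\sqrt{q_{k+1}}\,e_{k+1}=\sqrt{q_k}\,e_k-\beta_kz_k. \tag{6}
$$
Let $v_k$ and $w_k$ be the middle components of $z_k$ and $e_k$. The matrix $\Xi-\Xi^2$ is $\gamma$ times the projector on the middle coordinate, so
$$\gamma v_kw_k=-\beta_k\sqrt{q_k}. \tag{7}$$

At a regular state, the monic orthogonal polynomial $P$ of degree two satisfies $P(\Xi)z_k=\beta_k\sqrt{q_k}\,e_k$ and $y^2\le P(-y)\le(1+y)^2$. The rate of a step is within a factor $\varrho$ of the ratio of squared gradient norms. Hence the rate $r'_k$ of a $2$-step satisfies
$$
r'_k\asymp q_k\beta_k^2=\gamma^2v_k^2w_k^2, \tag{8}
$$
with constants depending only on $\varrho$.

In the example of Theorem 2 we have $\gamma\ge1/(32n)$ and $v_k^2\ge1/16$. Also $w_k^2\ge1/3$, because the middle mass of $\Phi_2u^k$ is its largest. Each of the first $n$ steps of any switching sequence has rate at least $\min_{k<n}r'_k$. This proves the lower bound.

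For the upper bound, put $X_k=\gamma v_k^2/q_k$ and $Y_k=\gamma w_k^2/q_k$. From (6) and (7),
$$
q_{k+1}=q_k(1+X_kY_k),\quad
q_{k+1}w_{k+1}^2=q_kw_k^2(1+X_k)^2,\quad
q_{k+1}v_{k+2}^2=q_kv_k^2(1-Y_k)^2. \tag{9}
$$
The first two identities give $Y_{k+1}=Y_k(1+X_k)^2/(1+X_kY_k)^2$, that is,
$$
1-Y_{k+1}=(1-Y_k)\,\frac{1-X_k^2Y_k}{(1+X_kY_k)^2}. \tag{10}
$$

Suppose that $\beta_k^2\ge\epsilon$ for $0\le k\le J$, and put $\ell=\log(1/\epsilon)$. For $1\le k\le J$ we then have $\epsilon\le q_k\le1$, $\ v_k^2,w_k^2\ge\epsilon^2$ and $X_kY_k\ge\epsilon$. We draw two conclusions from (9).

- The quantity $q_kw_k^2$ stays in $[\epsilon^3,1]$. So at most $3\ell$ indices in $[1,J-2]$ have $X_k>1$.
- For $1\le k<J$, the quantity $q_kv_k^2v_{k+1}^2$ stays in $[\epsilon^5,1]$. So the sum of $\log|1-Y_k|$ over any consecutive indices in $[1,J-2]$ has modulus at most $5\ell/2$.

Consider a run of $2j$ consecutive indices in $[1,J-2]$ with $X_k\le1$. By (10), $\log|1-Y_k|$ decreases by at least $\log(1+\epsilon)\ge\epsilon/2$ at each step of the run. Its sum over the first half thus exceeds its sum over the second half by at least $j^2\epsilon/2$. Hence $j^2\le10\ell/\epsilon$.

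There are at most $3\ell+1$ maximal runs, so $J=O(\ell^{3/2}\epsilon^{-1/2})$. For the stated $\epsilon$ this means $k^*=O(n/\log n)$. By (8) and Theorem 1, all later steps have rate at most $C\epsilon$. The global rate is therefore at most $(C\epsilon)^{1-k^*/n}=O(\epsilon)$. ■

## 4 Measures that are nearly invariant for every $s$

A state is fixed by $\Phi_s$ when $|Q_{s,u}|$ is constant on the spectrum. To defeat all switching sequences, we look for a measure whose orthogonal polynomials all have nearly constant modulus. Walsh functions have constant modulus, and they arise as limits of orthogonal polynomials on thin Cantor sets.

Orthogonal polynomials on sets generated by quadratic maps are a classical subject, see Barnsley *et al.* (1985) and Alpan and Goncharov (2016). The product basis used below is borrowed from that theory. The additional point here is stability: in the limit, each $\Phi_s$ has an orthogonal linearization for one and the same inner product. No choice of switching can then amplify a small perturbation exponentially.

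**Theorem 5.** *Let $d=2^l$, $l\ge2$. There are $c,C>0$, depending only on $l$, with the following property. For each $n\ge1$ there is a spectrum $(\xi_i)$ such that, from any initial state with $\max_i|u_i-1|\le c/n$, every state reachable in fewer than $n$ steps satisfies*
$$\tfrac12\le u_i\le2\quad\text{for all } i,\qquad \tau(u)\le Cn^{2l-2}.$$

*Proof.* For $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{l-1})\in\Omega=\{-1,1\}^l$ and $0\le\delta\le1/4$, define
$$\chi_l=0,\qquad\chi_j=\varepsilon_j\sqrt{1+\delta\chi_{j+1}}\quad(j=l-1,\dots,0).$$
By induction $1/2\le|\chi_j|\le3/2$. Each $\chi_j$ is smooth in $\delta$ and equals $\varepsilon_j$ at $\delta=0$.

For $\delta>0$ we have $\chi_{j+1}=(\chi_j^2-1)/\delta$, so $\chi_j$ is a polynomial of degree $2^j$ in $\chi_0$. Two different points of $\Omega$ have values of some $\chi_j$ at distance at least $1$. Passing from $\chi_i$ to $\chi_{i+1}$ multiplies distances by at most $3/\delta$. The $d$ values of $\chi_0$ are therefore at least $(\delta/3)^{l-1}$ apart. We map them affinely into $[0,1]$, with the extreme values going to $0$ and $1$, to obtain the spectrum. Then
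$$\xi_1\ge\tfrac13(\delta/3)^{l-1}. \tag{11}$$

For $0\le s<d$ with binary expansion $s=\sum_j\sigma_j2^j$, put
$$\varphi_s=\prod_j\chi_j^{\sigma_j},\qquad W_s=\prod_j\varepsilon_j^{\sigma_j}.$$
For $\delta>0$, $\varphi_s$ is a polynomial of exact degree $s$ in $\chi_0$. At $\delta=0$ it equals the Walsh function $W_s$. Let $\langle\cdot\rangle$ denote the average over $\Omega$, and let $\|h\|^2=\langle h^2\rangle$. The $W_s$ are orthonormal.

Represent a state by the function $h$ on $\Omega$ such that $\langle h\rangle=0$, $1+h>0$, and the masses are proportional to $(1+h)^2$. The orthogonal polynomial of degree $s$ is proportional to $P=\varphi_s-\sum_{i<s}c_i\varphi_i$, where
$$\langle(1+h)^2P\varphi_i\rangle=0\qquad(i<s).$$
At $(h,\delta)=(0,0)$, this linear system for $(c_i)$ has identity matrix and zero right-hand side. Its solution is smooth near that point, and
$$c_i=2\langle hW_iW_s\rangle+O(\|h\|^2+\delta).$$
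Consequently,
$$
W_sP\,(1+h)=1+U_sh+O(\|h\|^2+\delta),\qquad U_sh=h-2\sum_{i<s}\langle hW_iW_s\rangle\,W_iW_s . \tag{12}
$$
The products $W_iW_s$, $i<s$, are distinct non-constant Walsh functions. Thus $U_s$ is an orthogonal reflection, and it preserves the condition $\langle h\rangle=0$.

Near $(0,0)$ the left side of the first identity in (12) is positive, so it equals $|P|(1+h)$. Its average is $1+O(\|h\|^2+\delta)$. Dividing by this average gives $1+\tilde h$, where $\tilde h$ represents the next state. Hence there are $C_0,\delta_0>0$ such that, for all $1\le s<d$,
$$\|\tilde h\|\le\|h\|+C_0\delta\qquad\text{whenever }\|h\|^2\le\delta\le\delta_0 .$$

Take $\sqrt\delta=\eta/n$, where $\eta=\min\{\sqrt{\delta_0},\,1/(2C_0),\,1/(10\sqrt d)\}$. For small $c$, the initial state has $\|h\|\le\sqrt\delta/2$. By induction, after any $k\le n$ steps,
$$\|h\|\le\sqrt\delta/2+C_0k\delta\le\sqrt\delta .$$
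In particular $|h|\le1/10$ pointwise, so $1/2\le u_i\le2$.

If $u$ is reachable in fewer than $n$ steps, these bounds also hold for $\Phi_pu$, whose masses are $b_i^2/u_i$. Then (4) and (11) give $\tau(u)\le6p/\xi_1\le Cn^{2l-2}$. ■

Corollary 1 now gives the lower bound.

**Corollary 3.** *For $d=2^l\ge4$ there are $c,C>0$, depending only on $d$, such that for all $n\ge1$ and $\varrho>1$,*
$$
\mathcal R_n(d,\varrho)\ge\left(1+\frac{Cn^{2l-2}}{\varrho-1}\right)^{-2p},\qquad
\mathcal N(d,\varrho)\ge c\,(\varrho-1)^{1/(2l-1)} .
$$

*Remark 1.* Given a bound $S\ge2$ on $s$, let $2^l$ be the least power of two exceeding $S$. Then $2^l\le2S$ and $2l-1\le2\log_2S+1$, which gives the statement in the introduction. Repeating eigenvalues transfers the example to every larger dimension, since masses at equal eigenvalues add. In the same way, Theorem 2 bounds every algorithm that switches between $s=1$ and $s=2$, in every dimension $d\ge3$. □

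*Remark 2.* Minimizing $\|Ax\|$ over the same search spaces amounts to making $s$-steps in the variable $A^{1/2}x$. All our bounds therefore hold for the squared residual norm of restarted MINRES or GMRES on positive-definite symmetric matrices, with variable restart lengths. □

## 5 A switching algorithm for large $d$

### 5.1 The algorithm and its performance

The spectrum of Sect. 4 has $\log_2d$ nested scales. We show that any spectrum which resists switching must have nearly as many.

For an integer $T$, a *sweep* consists of $p$ phases. Phase $s$, for $s=1,\dots,p$ in this order, makes $T^{16}$ consecutive $s$-steps.

**Theorem 6.** *Let $a\ge4$ be an even integer with $d>(3a)^{2a}$. There is $T_0$, depending only on $d$, such that for $T\ge T_0$, any spectrum and any initial state, a sweep visits a state with $\tau>T^a$.*

The proof occupies Sects. 5.2 and 5.3. To exploit the theorem we use a device from Algorithm B of PWZ: pairs of $p$-steps can be inserted anywhere without changing the sequence of states.

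**Algorithm D**

Step 0: Set $T=1$.

Step 1: For $s=1,\dots,p$ in turn, repeat the block $(p,p,s)$ exactly $T^{16}$ times.

Step 2: Double $T$ and return to Step 1.

Every state of a sweep except the last starts a block. The last has the same $\tau$ as its predecessor. So for $T\ge T_0$, Theorem 6 and (5) show that Step 1 either reaches the minimum or divides $f$ by at least $1+T^a/(\varrho-1)$. Algorithm D therefore halves $f$ within $C_d\,\varrho^{16/a}$ steps, using no information on the spectrum.

The largest admissible $a$ is asymptotic to $\log d/(2\log\log d)$. Together with Corollary 3, this gives the following.

**Corollary 4.** *As $d\to\infty$ through powers of two,*
$$
\frac1{2\log_2d-1}\le\liminf_{\varrho\to\infty}\frac{\log\mathcal N(d,\varrho)}{\log\varrho}\le\limsup_{\varrho\to\infty}\frac{\log\mathcal N(d,\varrho)}{\log\varrho}\le(32+o(1))\frac{\log\log d}{\log d}.
$$
*The upper bound holds for all large $d$.*

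This upper bound beats the exponent $1/2$ of Theorem 3 only for very large $d$. Its purpose is to show that the lower bound has nearly the right order.

### 5.2 Nearly stationary windows

Put $K=T^a$, and suppose that every state of the sweep has $\tau\le K$. From now on $T$ is large. The symbols $O$ and $o$ refer to $T\to\infty$, uniformly over spectra and states, with $d$ fixed.

By (4), every state of the sweep satisfies, for $i\ge1$,
$$
\xi_i\ge2/K,\qquad b_i^2/K\le u_i\le K,\qquad K^{-p}\le b_i\le K . \tag{13}
$$
By Theorem 1, all zeros of all the $Q_{s,u}$ are at least $1/K$.

We first bound the effect of raising $s$ by one. The function $E_s(u,y)$ equals $1$ at $y=0$ and is at least $1$ for $y>0$. Differentiating (2) at $y=0$ therefore gives
$$\sum_{i\ge1}\frac{(\Phi_su)_i}{\xi_i}\le\sum_{i\ge1}\frac{u_i}{\xi_i}-2Q_{s,u}'(0)\le3K.$$
So $1\le F(u,y)\le1+K$ and $1\le F(\Phi_su,y)\le1+3K$. For $y\le1$ and $s<p$, interlacing gives $Q_{s+1,u}(-y)\le(1+K)Q_{s,u}(-y)$. Substituting in (2),
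$$
E_{s+1}(u,y)=O(K^4)\,E_s(u,y)\qquad(0<y\le1). \tag{14}
$$

For fixed $s$, the products of consecutive residual polynomials are known to converge, see Zhuk (1995) and Colbrook *et al.* (2026, Lemma 2.1). We need a finite-time substitute whose constants do not depend on the spectrum.

**Theorem 7.** *Suppose that $\tau\le K$ throughout the sweep and that $T$ is large. Then phase $s$ contains a window of $T^3$ consecutive steps, with states $u^0,\dots,u^{T^3}$, for which the polynomials*
$$G_k=Q_{s,u^k}Q_{s,u^{k+1}}\quad(0\le k\le T^3-2),\qquad G^{(s)}=G_0,$$
*have the following properties, uniformly in $k$ and in $y\in[K^{-2},1]$.*

*(i) $G_k(-y)=(1+o(T^{-3}))\,G^{(s)}(-y)$.*

*(ii) If $G^{(s)}(-\xi_i)\le T$, then $|G^{(s)}(\xi_i)^2-1|\le T^{-2}$.*

*(iii) If $s\ge2$, then $G^{(s)}(-y)=O(K^4)\,G^{(s-1)}(-y)$.*

*Proof.* During the phase, the quantity
$$\int_{K^{-2}}^1\log E_s(u,y)\,\frac{dy}y$$
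is non-negative and non-increasing. By (5) it is $O(\log^2T)$. Divide the phase into $T^{13}$ windows. On one of them the decrease is at most $\eta=CT^{-13}\log^2T$, with $C$ depending only on $d$. On this window write $H_k(y)=E_s(u^k,y)$.

By (2), $\log H_k$ is $2d$-Lipschitz as a function of $\log y$. The non-negative function $\log(H_0/H_{T^3})$ is thus $4d$-Lipschitz and has integral at most $\eta$, on an interval of length at least one. Its maximum is therefore $O(\sqrt\eta)$. By monotonicity in $k$,
$$H_k(y)=(1+O(\sqrt\eta))\,H_0(y). \tag{15}$$

Put $m_k(y)=\int G_k\,d\pi_y$, where $\pi_y$ is built from $u^k$. By (3),
$$m_k(y)=\frac{G_k(-y)}{H_k(y)},\qquad\frac{\operatorname{Var}_{\pi_y}G_k}{m_k(y)^2}=\frac{H_k(y)}{H_{k+1}(y)}-1=O(\sqrt\eta).$$
Differentiating the masses of $\pi_y$ gives
$$y\,m_k'(y)=-\operatorname{Cov}_{\pi_y}\!\left(G_k(\xi),\frac y{\xi+y}\right).$$
Since $0<y/(\xi+y)\le1$, the Cauchy–Schwarz inequality yields $d\log m_k/d\log y=O(\eta^{1/4})$.

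At $y=K^{-2}$, Theorem 1 shows that both $G_k(-y)$ and $H_k(y)$ are $1+O(1/K)$. Integrating from there, and using $a\ge4$, we obtain
$$\log m_k(y)=O(\eta^{1/4}\log T+1/K)=o(T^{-3}).$$
With (15), this proves (i). It also shows that $G^{(s)}(-y)=(1+o(1))H_0(y)$. Property (iii) now follows from monotonicity within phases $s-1$ and $s$, and from (14) at their common state.

For (ii) we may take $i\ge1$. By (i), the polynomial $G_k-G^{(s)}$ is $o(T^{-2})$ on $[-\xi_i,-\xi_i/2]$. Rescale the variable by $\xi_i$. Equivalence of norms on polynomials of degree at most $2p$ then gives
$$G_k(\xi_i)=G^{(s)}(\xi_i)+o(T^{-2}). \tag{16}$$
With $j=\lfloor T^3/2\rfloor$ we have
$$\prod_{k<j}G_{2k}(\xi_i)^2=u_i^{2j}/u_i^0,$$
and the logarithm of this ratio is $O(\log T)$ by (13). The geometric mean of the numbers $|G_{2k}(\xi_i)|$ is thus $1+O(T^{-3}\log T)$. It lies between their minimum and their maximum, so (16) gives $|G^{(s)}(\xi_i)|=1+o(T^{-2})$. ■

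### 5.3 Counting the eigenvalues

*Proof of Theorem 6.* We keep the assumption $\tau\le K$ and derive a contradiction. Let $N(t)$ be the number of indices $i\ge1$ with $\xi_i\le t$. Let $\theta_s\in[1/K,1)$ be the smallest zero of $G^{(s)}$, and put $\theta_0=1$.

Then $N(\theta_0)=p$. Also $N(\theta_p)=0$, because $Q_{p,u}$ alternates in sign on the spectrum and so has a zero in $(0,\xi_1)$.

**A gap below each $\theta_s$.** Let $s\ge1$ and $\xi_i\le\theta_s$. Then $G^{(s)}(-\xi_i)\le4^p\le T$ and $0\le G^{(s)}(\xi_i)\le1-\xi_i/\theta_s$. Property (ii) forces $\xi_i\le\theta_s/T^2$. Hence
$$N(\theta_s)=N(\theta_s/T^2)\qquad(s\ge1). \tag{17}$$

**An interpolation inequality.** If a polynomial $V$ has degree less than $N(\zeta)$, then for $0\le y\le1$,
$$
|V(-y)|=O(K^{N(y)})\max_{0<\xi_i\le\zeta}b_i|V(\xi_i)|. \tag{18}
$$
To see this, interpolate $V$ at the points $\xi_i\in(0,\zeta]$. At $-y$, the $i$-th Lagrange polynomial has modulus
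$$\prod_j\left(1+\frac y{\xi_j}\right)\prod_j\frac{\xi_j}{|\xi_j-\xi_i|},$$
where $j$ runs over the other nodes. The first product is $O(K^{N(y)})$ by (13). The second is at most $b_i$, since the omitted factors have $\xi_j>\xi_i$ and exceed one.

**One phase passes few eigenvalues.** We claim that
$$
N(\theta_{s-1})+1\le81a^4\,[N(\theta_s)+1]\qquad(1\le s\le p). \tag{19}
$$
Write $\theta=\theta_s$ and $G=G^{(s)}$. Put $\zeta=1$ if $s=1$, and $\zeta=\theta_{s-1}/T^2$ otherwise. Then $N(\zeta)=N(\theta_{s-1})$ by (17). We may assume that $N(\zeta)>N(\theta)$, so that $\theta<\zeta$.

Let $P_k$ be the factor of $G_k$ formed from its zeros in $(0,T\zeta]$, with $P_k(0)=1$. Then
$$
\deg P_k\le4a,\qquad G_k=(1+O(1/T))\,P_k\ \text{ on }[-\zeta,\zeta]. \tag{20}
$$
Only the degree bound for $s\ge2$ needs an argument. Each zero of $P_k$ contributes a factor at least $T$ to $G_k(-\theta_{s-1})$, and the other factors exceed one. By (i) and (iii),
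$$G_k(-\theta_{s-1})=O(K^4)\,G^{(s-1)}(-\theta_{s-1})=O(T^{4a}).$$
This bounds the degree when $T$ is large.

Let $y$ be the largest number in $[\theta,\zeta]$ with $G(-y)\le T$. It exists because $G(-\theta)\le4^p$. We count the eigenvalues above and below $y$ separately.

Suppose first that $y<\zeta$, so that $G(-y)=T$. Take
$$j=\left\lfloor\frac{N(\zeta)-1}{4a}\right\rfloor,\qquad V=\prod_{k<j}P_{2k}.$$
Since $j\le p$, these polynomials belong to the window, and $\deg V<N(\zeta)$. By (i) and (20), $V(-y)=(1+o(1))T^j$. By (13) and (20), for $0<\xi_i\le\zeta$,
$$b_i|V(\xi_i)|=O\!\left(b_i\sqrt{u_i^{2j}/u_i^0}\right)=O(K).$$
Now (18) gives $T^j=O(K^{N(y)+1})$. The exponents are integers and $T$ is large, so $j\le a[N(y)+1]$. As $N(\zeta)\le4a(j+1)$, we get
$$N(\zeta)+1\le6a^2[N(y)+1]. \tag{21}$$
This inequality is trivial when $y=\zeta$.

Suppose next that $N(y)>N(\theta)$. Put $\sigma=-P_0'(0)$, so that $\sigma\ge1/\theta$, and define
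$$Z(t)=\frac{1-P_0(t)^2}{2\sigma t}.$$
This is a polynomial of degree less than $8a$, with $Z(0)=1$. By (ii) and (20), $Z(\xi_i)=O(1/T)$ whenever $\theta<\xi_i\le y$. Take
$$j=\left\lfloor\frac{N(y)-N(\theta)-1}{8a}\right\rfloor,\qquad V(t)=Z(t)^j\prod_{0<\xi_i\le\theta}\left(1-\frac t{\xi_i}\right).$$
Then $\deg V<N(y)$ and $V(0)=1$. Apply (18) with the nodes in $(0,y]$ and the evaluation point $0$. With (13), this gives $1=O(K^{N(\theta)+1}T^{-j})$. Hence $j\le a[N(\theta)+1]$. As $N(y)-N(\theta)\le8a(j+1)$, we get
$$N(y)+1\le11a^2[N(\theta)+1]. \tag{22}$$
This inequality is trivial when $N(y)=N(\theta)$. Together, (21) and (22) prove (19).

**Conclusion.** Let $s_1<\dots<s_J$ be the indices $s\ge1$ at which $N(\theta_s)$ is smaller than all its previous values, and put $s_0=0$. Then $N(\theta_{s_J})=0$ and $N(\theta_{s_{j-1}})\le N(\theta_{s_j-1})$. Applying (19) at each $s_j$ gives
$$d=N(\theta_0)+1\le(81a^4)^J.$$
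For $j\ge2$, (17) implies $\theta_{s_j}<\theta_{s_{j-1}}/T^2$. Therefore $T^{-a}\le\theta_{s_J}<T^{-2(J-1)}$. Since $a$ is even, $J\le a/2$. We obtain $d\le(3a)^{2a}$, contrary to the hypothesis. ■

## 6 Open questions

Corollary 4 leaves a gap of a factor $\log\log d$. It would disappear if the factor $81a^4$ in (19) could be replaced by an absolute constant.

With all $s<d$ allowed, our lower bounds cover $d=3$ and the powers of two. We do not know whether $\mathcal N(5,\varrho)$, for example, grows like a power of $\varrho$.

Our upper bounds use steps of length $d-1$. It remains open whether steps with $s\le S$ achieve an exponent tending to zero with $S$ in every fixed dimension, however large.
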